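\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\begin{center}
{\Large\bf Multi-Key Capacity Regions for Any Number of Terminals:\\
Pairwise Keys from Finite Linear Sources and\\[2pt]
Key Hierarchies from Hypergraphical Sources}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
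\end{center}

\begin{abstract}
Simultaneous generation of several keys by public discussion is studied for any number of terminals. Each group in a prescribed family needs a key that stays secret from the discussion and from the pooled observations of all terminals outside the group. For three terminals with one secret key and one private key, the capacity region was found by Zhang, Lai, Liang and Wang. Here the capacity region is determined for any number of terminals in two settings. The first is a common secret key together with private keys for all pairs, for every finite linear source. The second is an arbitrary hierarchy of nested or disjoint groups, for every hypergraphical source of uniform bits. In both settings the region is an explicit polytope, whose vertices are attained with perfect secrecy by non-interactive linear discussion. For every finite linear source and every family of groups, the same polytope is exactly what linear schemes achieve. Some restriction on the groups is necessary for linear schemes to be optimal: for $k$ suitably overlapping groups in a network of pairwise shared bits, nonlinear discussion exceeds the best linear sum rate by a factor of at least $k^{0.12}$.
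\end{abstract}

\section{Introduction}\label{sec:intro}

Terminals that observe correlated sources can agree on a secret key by discussing in public \cite{AC93,Maurer93}. Csisz\'ar and Narayan \cite{CN04} found the largest rate of a single key for any number of terminals, both for a secret key (SK), which is hidden from an eavesdropper, and for a private key (PK), which is hidden from some of the terminals as well. When all terminals need the key, their formula is a minimum over partitions \cite{CZ10}. It is attained by packing spanning trees in a pairwise independent network \cite{NYBNR10}, and by linear discussion for hypergraphical and finite linear sources \cite{Chan11,CW14}.

Much less is known when several keys must be drawn from one source. Ye and Narayan \cite{YN05} proposed the general problem, with an SK for all $m$ terminals and PKs for subsets of them. They bounded the region for three terminals with one SK and one PK, and asked about one SK together with PKs for all three pairs. Zhang, Lai, Liang and Wang \cite{ZLLW14} proved that the outer bound for one SK and one PK is tight. Their motivation was a network with several security clearance levels, and they left more than three terminals for future work. Other multi-key results concern particular structures, such as a four-terminal cellular model \cite{ZLLS17}, flows in pairwise independent networks \cite{LH12}, and many-to-one networks with clearance levels \cite{CY17}. For linear sources, related single-key and single-message problems with side information at the eavesdropper are studied in \cite{VCKZ21,Sun20}.

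The main contribution of this paper is the exact capacity region, for any number of terminals and unrestricted interactive discussion, in two settings. For every finite linear source, we find the region for one SK and all $\binom m2$ pairwise PKs. For every hypergraphical source of uniform bits, we find the region for every hierarchy of groups, with any number of levels and any number of terminals per level. Both regions are instances of one polytope, which we show to be the exact region of linear schemes for every finite linear source and every family of groups. We also show that outside these settings linear schemes can be far from optimal, even in a pairwise independent network. Unlike the three-terminal theorem of \cite{ZLLW14}, our results do not cover arbitrary source distributions.

The proofs use three existing ideas. Achievability is reduced to the min--max theorem for noncommutative rank \cite{FR04,IQS18}. The converse follows the method of secrecy monotones \cite{CMS02,GA10}, with a new monotone built on a tree of subsets. The two bounds are matched by adapting Hamidoune's atom argument \cite{Ham84} to coordinatewise products of codes; see \cite{MZ15} for a related Kneser theorem for such products.

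Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. Sections \ref{sec:ach} and \ref{sec:conv} prove achievability and the converse, Section \ref{sec:cross} treats overlapping groups, and Section \ref{sec:concl} concludes. One algebraic lemma is proved in the Appendix.

\section{System Model}\label{sec:model}

Let $M=\{1,\dots,m\}$ be the set of terminals and $\F$ a field with $q$ elements. Logarithms are to base $q$. A \emph{finite linear source} is a vector $X=(X_1,\dots,X_m)$ that is uniform on a subspace
\[
C\subseteq\cX=\cX_1\oplus\dots\oplus\cX_m ,
\]
where each $\cX_i$ is a finite-dimensional space over $\F$. We write $X_B=(X_i)_{i\in B}$ and $B^c=M\setminus B$.

In this paper a source is called \emph{hypergraphical} if $q=2$ and each nonempty set $e\subseteq M$ carries $w_e\ge0$ independent uniform bits, seen exactly by the members of $e$. It is a \emph{pairwise independent network} (PIN) if only pairs $e$ carry bits.

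Terminal $i$ observes $X_i^n$, its part of $n$ independent copies of $X$. The terminals then broadcast $\bF=(F_1,F_2,\dots)$ in any finite number of time slots, with no rate limit. Each $F_t$ is a function of its sender's observation and of $F_1,\dots,F_{t-1}$.

Let $\cA$ be a family of subsets of $M$, called \emph{groups}, each with at least two members. We assume $M\in\cA$. If no common key is wanted, its rate is set to zero.

\begin{definition}\label{def:key}
Functions $(K_A)_{A\in\cA}$ of $X^n$, with finite ranges $\cK_A$, are $\epsilon$-keys if for every $A\in\cA$ each terminal $i\in A$ can recover $K_A$ from $(X_i^n,\bF)$ with error probability less than $\epsilon$, and
\begin{equation}\label{eq:secrecy}
\frac1nI(K_A;\bF,X^n_{A^c})<\epsilon,\qquad
\frac1nH(K_A)\ge\frac1n\log|\cK_A|-\epsilon .
\end{equation}
\end{definition}

\begin{definition}
A nonnegative tuple $R=(R_A)_{A\in\cA}$ is achievable if, for every $\epsilon>0$ and all large $n$, there are $\epsilon$-keys with $\frac1nH(K_A)\ge R_A-\epsilon$ for all $A$. The capacity region is the set of achievable tuples.
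\end{definition}

The model of \cite{YN05,ZLLW14} has $m=3$ and $\cA=\{M,\{1,2\}\}$. Clearance levels correspond to a chain $M\supset A_2\supset A_3\supset\cdots$. More generally, a family of sets is \emph{laminar} if any two of its members are nested or disjoint.

A scheme is \emph{linear} if all transmissions and decoders are $\F$-linear and the keys are recovered without error. The \emph{linear region} is the set of tuples achievable by linear schemes.

\section{Main Results}\label{sec:main}

\subsection{Preliminaries}

For a group $A$, let
\[
C_A=\{c\in C:\ c_i=0\text{ for all }i\notin A\}.
\]
These are the changes of the source that are invisible outside $A$. For $\lambda\in\F^A$ and $c\in C_A$, let $\lambda*c\in\cX$ have components $\lambda_ic_i$ on $A$ and zero elsewhere. For a subspace $W_A\subseteq\F^A$, let $W_A*C_A$ be the span of all such products with $\lambda\in W_A$. The symbol $|_B$ denotes projection onto the coordinates in $B$, $\one$ is the all-one vector, and $\one_B$ is the indicator vector of $B$.

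A \emph{test} is a tuple $W=(W_A)_{A\in\cA}$ of subspaces with $\one\in W_A\subseteq\F^A$. Since $C=C_M$, the space $\sum_AW_A*C_A$ contains $C$. Put
\[
\Delta(W)=\dim\sum_{A\in\cA}W_A*C_A-\dim C .
\]
Let $\cR$ be the set of nonnegative tuples $R$ such that
\begin{equation}\label{eq:test}
\sum_{A\in\cA}(\dim W_A-1)\,R_A\le\Delta(W)\qquad\text{for every test }W.
\end{equation}
There are finitely many tests, so $\cR$ is a polytope with rational vertices. For a hypergraphical source, $C_A$ is spanned by the bits of the sets $e\subseteq A$, and hence
\begin{equation}\label{eq:hyper}
\Delta(W)=\sum_ew_e\Big(\dim\sum_{A\supseteq e}W_A|_e-1\Big).
\end{equation}

We need the following known result. For a space $\cM$ of linear maps, $\cM(U')$ denotes the span of the images of $U'$ under all its members.

\begin{lemma}[{\cite[Theorem 1.5 and Corollary 1.7]{IQS18}, building on \cite{FR04}}]\label{le:nc}
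Let $\cM$ be a linear space of linear maps $U\to V$ between finite-dimensional spaces over a fixed finite field $\F$. If $\dim\cM(U')\ge\dim U'$ for every subspace $U'\subseteq U$, then $\cM\otimes\F^{d\times d}$ contains an injective map for some $d\ge1$. A deterministic polynomial-time algorithm finds either such a map or a subspace that violates the hypothesis.
\end{lemma}

The reference treats square matrices, and the form above follows by padding with zeros.

\subsection{Main Theorems}

\begin{theorem}\label{th:linear}
For every finite linear source and every family $\cA$, the linear region is $\cR$. Each rational point of $\cR$ is attained exactly at a finite block length, with one non-interactive transmission per terminal, zero error, uniform keys and zero leakage.
\end{theorem}

The proof is constructive. For a fixed field and a tuple with common denominator $n$, it decides membership in $\cR$ and builds the scheme in time polynomial in $n$, $m$, $|\cA|$ and $\dim\cX$.

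Call a group $A$ \emph{small} if $|A|=2$, or if $q=2$ and $|A|=3$. All other groups are \emph{large}. Our main result is the following.

\begin{theorem}\label{th:main}
Consider a finite linear source with any number of terminals. The capacity region equals $\cR$ in each of the following cases.

\textbf{Case 1:} every group other than $M$ is small.

\textbf{Case 2:} the source is hypergraphical, and the large groups form a laminar family.
\end{theorem}

In the two principal instances, only tests defined by partitions are needed.

\begin{corollary}[SK and all pairwise PKs]\label{co:pairs}
Let $m\ge3$ and let $\cA$ consist of $M$ and all pairs. For every finite linear source, the capacity region is the set of $R\ge0$ such that
\[
(|\cP|-1)R_M+\sum_{A\in\cG}R_A\le
\dim\Big(\sum_{B\in\cP}C|_B+\sum_{A\in\cG}\sum_{i\in A}C_A|_{\{i\}}\Big)-\dim C
\]
for every partition $\cP$ of $M$ and every set $\cG$ of pairs.
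\end{corollary}

\begin{corollary}[Key hierarchies]\label{co:hier}
Let the source be hypergraphical and let $\cA$ be laminar. The capacity region is the set of $R\ge0$ such that
\[
\sum_{A\in\cA}(|\cP_A|-1)R_A\le\sum_ew_e(\nu_e-1)
\]
for every choice of partitions $\cP_A$ of the groups in which, whenever $B\subseteq A$, each block of $\cP_B$ lies in a block of $\cP_A$. Here $\nu_e$ is the number of blocks meeting $e$ in the partition of the smallest group that contains $e$.
\end{corollary}

For $m=3$, Corollary \ref{co:pairs} answers the four-key question of \cite{YN05} for finite linear sources. The answer cannot be expressed through the joint entropies of the observations. To see this, compare a triangle of shared bits with the source made of one common bit and three further bits, one per terminal, that sum to zero. The two sources have the same joint entropies. The first supports rate $1$ for each pair, whereas for the second the three pairwise rates sum to at most $1$. A similar effect was observed for secure groupcast in \cite{Sun20}.

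The hypotheses of Theorem \ref{th:main} cannot simply be dropped. Without laminarity, linear schemes can lose a polynomial factor. This includes tree packing.

\begin{theorem}\label{th:cross}
For every $k=2^h$ with $h\ge1$, there are a PIN with $6k-4$ terminals and groups $A_1,\dots,A_k$ such that $\sum_jR_{A_j}\le1$ throughout the linear region, while the capacity region contains a tuple with $\sum_jR_{A_j}\ge k^{0.12}$.
\end{theorem}

Section \ref{ssec:ternary} gives a linear source over $\F_3$ with $\cA=\{M,\{1,2,3\}\}$ whose capacity region is larger than $\cR$. Thus Case 1 does not extend to triples over every field, and Case 2 does not extend to all finite linear sources.

\section{Achievability Proof}\label{sec:ach}

This section shows that $\cR$ is achievable by linear schemes, for every finite linear source and every $\cA$.

\subsection{Technical Proof}

It suffices to attain each rational $R\in\cR$ at some block length, since a scheme can be repeated and rational points are dense in $\cR$. Take $n$ such that all $r_A=nR_A$ are integers. The vector $X^n$ is uniform on the direct sum $C^n$, and passing from $C$ to $C^n$ multiplies $\Delta$ by $n$.

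\underline{Codebook Generation}: A codebook is a collection of linear maps $\varphi_A:\F^{r_A}\to C_A^n$, one for each group. An \emph{assignment} gives each terminal $i$ a value $k_{A,i}\in\F^{r_A}$ for each group $A\ni i$. Assignments form the space
\[
\cK=\bigoplus_{A\in\cA}\F^A\otimes\F^{r_A}.
\]
Let $\cD\subseteq\cK$ consist of the assignments in which $k_{A,i}$ does not depend on $i\in A$. Define
\[
\Phi_i\big((k_{A,i})_{A\ni i}\big)=\sum_{A\ni i}\varphi_A(k_{A,i})_i\in\cX_i^n,
\qquad \Phi=\bigoplus_i\Phi_i:\cK\to\cX^n .
\]
Since $\varphi_A$ vanishes outside $A$, the map $\Phi$ sends the element of $\cD$ with values $(k_A)$ to $\sum_A\varphi_A(k_A)\in C^n$. Call the codebook \emph{good} if
\begin{equation}\label{eq:good}
\Phi^{-1}(C^n)=\cD .
\end{equation}
Assume for now that it is good. Then each $\Phi_i$ is injective. Indeed, a vector in its kernel, extended by zeros at the other terminals, lies in $\cD$ by \eqref{eq:good}. Every group has a second member, so that vector is zero.

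\underline{Encoding and Transmission}: Let $L_i$ be the image of $\Phi_i$. Terminal $i$ announces $F_i=X_i^n\bmod L_i$.

\underline{Key Generation}: By \eqref{eq:good}, the kernel of the map $X^n\mapsto\bF$ on $C^n$ is $C^n\cap\Phi(\cK)=\Phi(\cD)$. Fix a linear right inverse $\sigma$ of this map, defined on its image and with values in $C^n$. As $\Phi$ is injective, there is a unique decomposition
\begin{equation}\label{eq:decomp}
X^n=\sigma(\bF)+\sum_{A\in\cA}\varphi_A(K_A),\qquad K_A\in\F^{r_A}.
\end{equation}
This defines the keys.

\underline{Decoding}: Terminal $i$ computes $X_i^n-\sigma(\bF)_i=\Phi_i((K_A)_{A\ni i})$ and inverts $\Phi_i$.

\underline{Analysis of Secrecy and Uniformity}: Equation \eqref{eq:decomp} is a bijection between $C^n$ and the product of the ranges of $\bF$ and of the keys. Hence $\bF$ and the keys are uniform and mutually independent. It also shows that $X^n_{A^c}$ is a function of $\bF$ and $(K_B)_{B\ne A}$. Therefore $I(K_A;\bF,X^n_{A^c})=0$.

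\underline{Existence of a Codebook}: The map $\Phi$ induces $\bar\Phi:\cK/\cD\to\cX^n/C^n$, and the codebook is good exactly when $\bar\Phi$ is injective. An element of $\cK/\cD$ is a list $\lambda$ of vectors $\lambda_{A,j}\in\F^A/\langle\one\rangle$, $1\le j\le r_A$. If $\varphi_{A,j}\in C_A^n$ is the $j$th column of $\varphi_A$, then
\[
\bar\Phi(\lambda)=\sum_{A,j}\lambda_{A,j}*\varphi_{A,j}\pmod{C^n}.
\]
This is linear in the codebook, so the maps $\bar\Phi$ form a linear space $\cM$.

Let $U'$ be a subspace of $\cK/\cD$. Define a test by letting $W_A/\langle\one\rangle$ be the span of all entries $\lambda_{A,j}$ of all $\lambda\in U'$. Then $\dim U'\le\sum_Ar_A(\dim W_A-1)$. Codebooks with a single nonzero column show that $\cM(U')$ contains the image of $W_A*C_A^n$ for every $A$. By \eqref{eq:test},
\[
\dim\cM(U')\ge n\Delta(W)\ge\sum_Ar_A(\dim W_A-1)\ge\dim U' .
\]
Lemma \ref{le:nc} now gives an injective map in $\cM\otimes\F^{d\times d}$. This space consists precisely of the maps $\bar\Phi$ for block length $nd$ and key lengths $r_Ad$. A good codebook therefore exists at block length $nd$. If $R\notin\cR$, the same computation turns any subspace violating the hypothesis of Lemma \ref{le:nc} into a violated test.\hfill$\square$

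\subsection{Intuitive Justification}

In the scheme of \cite{ZLLW14}, the terminals bin their observations independently. Here all bins are cosets of projections of one subspace, in the spirit of K\"orner and Marton \cite{KM79}. The key $K_A$ moves the source only in directions invisible outside $A$, so secrecy is automatic and only agreement needs proof. A test describes $q^{\sum_Ar_A(\dim W_A-1)}$ patterns of disagreement, which $\Phi$ sends into at most $q^{n\Delta(W)}$ cosets of $C^n$. If there are more patterns than cosets, some disagreement is compatible with the source. Lemma \ref{le:nc} shows that this is the only obstacle.

\section{Converse Proof}\label{sec:conv}

\subsection{Linear Schemes: Proof of Theorem \ref{th:linear}}

Fix a test $W$ and a linear scheme of block length $n$. Let $C'\subseteq C^n$ be the set of realizations with $\bF=0$. If all earlier transmissions vanish, the next one is a linear function of its sender's observation alone. Hence $C'=C^n\cap\bigoplus_iL_i$ for some subspaces $L_i\subseteq\cX_i^n$.

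Put $C'_A=C'\cap C_A^n$ and $E'=\sum_AW_A*C'_A$. Then $C'\subseteq E'\subseteq\bigoplus_iL_i$, so $E'\cap C^n=C'$. Since also $E'\subseteq\sum_AW_A*C_A^n$,
\begin{equation}\label{eq:linmono}
\dim E'/C'\le n\Delta(W).
\end{equation}

The decoders, evaluated at $\bF=0$, define a linear map
\[
\delta:\cX^n\to\bigoplus_B\big(\F^B/\langle\one\rangle\big)\otimes\cK_B ,
\]
which lists the key estimates of all terminals modulo agreement. It vanishes on $C'$. For $c\in C'_A$, the key $K_B(c)$ is zero unless $B\subseteq A$, because a member of $B$ outside $A$ sees only zeros. So for $\lambda\in W_A$, the $B$th component of $\delta(\lambda*c)$ is $\lambda|_B\otimes K_B(c)$ if $B\subseteq A$, and zero otherwise.

Order the groups by nondecreasing size. Then $\delta(W_A*C'_A)$ lies in the summands up to the $A$th, and its projection on the $A$th is $(W_A/\langle\one\rangle)\otimes K_A(C'_A)$. Moreover,
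\[
\dim K_A(C'_A)=H(K_A|\bF,X^n_{A^c})\ge n(R_A-2\epsilon).
\]
This triangular structure gives
\[
\dim E'/C'\ge\dim\delta(E')\ge\sum_A(\dim W_A-1)\,n(R_A-2\epsilon).
\]
Combining this with \eqref{eq:linmono} and letting $\epsilon\to0$ proves \eqref{eq:test}. With Section \ref{sec:ach}, Theorem \ref{th:linear} follows.\hfill$\square$

\subsection{Arbitrary Schemes: Proof of Theorem \ref{th:main}}

Call a test \emph{laminar} if there is one laminar family $\cL$ of subsets of $M$ such that each $W_A$ is spanned by some of the vectors $\one_{A\cap B}$, $B\in\cL$. We first show that these tests bound all schemes.

\begin{lemma}\label{le:conv}
For every finite linear source and every family $\cA$, each achievable tuple satisfies \eqref{eq:test} for every laminar test.
\end{lemma}

\begin{proof}
We may assume that $\cL$ contains $M$ and all singletons, and not the empty set. It is then a tree under inclusion, in which the children of each non-singleton partition it. Put $\cL_A=\{B\in\cL:\one_{A\cap B}\in W_A\}$. Note that $M\in\cL_A$.

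\underline{Variables on the Tree}: For $B\in\cL$ define
\[
N_B=\sum_{A\in\cA}\ \sum_{B'\in\cL_A,\ B'\subseteq B}C_A|_{B'},\qquad S_B=X_B\bmod N_B .
\]
Let $N_B^-$ be the direct sum of the $N_{B'}$ over the children $B'$ of $B$, and let $T_B=X_B\bmod N_B^-$. Thus $T_{\{i\}}=X_i$, and for any other $B$ the variable $T_B$ is the list of the $S_{B'}$ of its children. We use three facts.

(i) $S_B$ is a function of $T_B$. Also $S_M$ is constant, because $N_M=\sum_AW_A*C_A\supseteq C$.

(ii) If $B\in\cL_A$, then $S_B$ is a function of $X_{A^c}$. Indeed, two realizations that agree outside $A$ differ by an element of $C_A$, and $C_A|_B\subseteq N_B$.

(iii) $H(T_B|S_B)=\dim N_B-\dim N_B^-$. This follows from $N_B^-\subseteq N_B\subseteq N_B^-+C|_B$, since $X_B\bmod N$ has entropy $\dim(C|_B+N)-\dim N$ for any subspace $N$.

\underline{The Potential}: For a random variable $V$ put
\[
\Psi(V)=\sum_{B\in\cL}H(T_B^n|S_B^n,V)-H(X^n|V).
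\]
For constant $V$, the sum telescopes by (iii), and $\Psi=n(\dim N_M-\dim C)=n\Delta(W)$. Also $\Psi(V)\ge0$ for every $V$. To see this, apply the chain rule to the variables $T_B^n$, with parents before children. Each $S_B^n$ is determined by the earlier variables, and the leaves determine $X^n$.

For a further variable $U$,
\begin{equation}\label{eq:drop}
\Psi(V)-\Psi(V,U)=\sum_{B\in\cL}d_B-I(U;X^n|V),
\end{equation}
where $d_B=I(U;T_B^n|V)-I(U;S_B^n|V)\ge0$. The variable $T$ of a parent determines the variable $S$ of each child. Summing along the path from $\{i\}$ to a set $B\ni i$ therefore gives
\begin{equation}\label{eq:path}
\sum_{B'\in\cL:\ i\in B'\subseteq B}d_{B'}\ge I(U;X_i^n|V)-I(U;S_B^n|V).
\end{equation}

\underline{Effect of the Discussion}: Let $U=F_t$ be sent by terminal $i$, and let $V=(F_1,\dots,F_{t-1})$. Then $I(U;X_i^n|V)=H(U|V)=I(U;X^n|V)$. By \eqref{eq:path} with $B=M$, the difference \eqref{eq:drop} is nonnegative. Hence $\Psi(\bF)\le n\Delta(W)$.

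\underline{Effect of the Keys}: Now append the keys to $\bF$ one at a time, in order of nonincreasing group size. Below, $\eta$ denotes quantities that tend to zero as $n\to\infty$ and then $\epsilon\to0$. By \eqref{eq:secrecy}, $\log|\cK_A|\le n(\dim C+\epsilon)$. So Fano's inequality gives $H(K_A|X_i^n,\bF)\le n\eta$ for $i\in A$.

Let $U=K_A$, and let $V$ consist of $\bF$ and the earlier keys. Each earlier group has a member outside $A$, so $H(V|\bF,X^n_{A^c})\le n\eta$. With \eqref{eq:secrecy} this gives $I(K_A;X^n_{A^c},V)\le n\eta$. Using (ii), we obtain
\begin{equation}\label{eq:ends}
I(K_A;X_i^n|V)\ge H(K_A)-n\eta\quad(i\in A),\qquad
I(K_A;S_B^n|V)\le n\eta\quad(B\in\cL_A).
\end{equation}

For $i\in A$, let $B(i)$ be the smallest member of $\cL_A$ containing $i$, and let $s$ be the number of distinct sets $B(i)$. For $B\in\cL_A$, we have $i\in B$ exactly when $B(i)\subseteq B$. Every vector of $W_A$ is therefore constant on the fibers of $i\mapsto B(i)$, and $s\ge\dim W_A$.

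Choose one $i$ in each fiber. The $s$ paths from $\{i\}$ to $B(i)$ are disjoint, because for any $B'$ on such a path, $B(i)$ is the smallest member of $\cL_A$ containing $B'$. By \eqref{eq:drop}--\eqref{eq:ends},
\[
\Psi(V)-\Psi(V,K_A)\ge(\dim W_A-1)H(K_A)-n\eta .
\]
Summing over $A$ and using $\Psi\ge0$ gives
\[
\sum_A(\dim W_A-1)H(K_A)\le\Psi(\bF)+n\eta\le n\Delta(W)+n\eta,
\]
which proves the lemma.
\end{proof}

It remains to show that laminar tests suffice to define $\cR$. Call a test \emph{monotone} if $W_A|_B\subseteq W_B$ for all groups $B\subseteq A$. A \emph{partition space} is the span of the indicators of the blocks of a partition.

\begin{lemma}\label{le:uncross}
In Case 1 or Case 2, let $R\ge0$ violate \eqref{eq:test} for some test. Then it violates \eqref{eq:test} for a monotone test in which $W_M$, and $W_A$ for every large group $A$, are partition spaces.
\end{lemma}

\begin{proof}
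See Appendix \ref{app}.
\end{proof}

The test in Lemma \ref{le:uncross} is laminar. Indeed, $M$ and the large groups form a laminar family. By monotonicity, each block of such a group lies in a block of every such group containing it. All these blocks, together with $M$ and the singletons, therefore form a laminar family $\cL$. For a small group $A$, every vector of $\F^A$ is a combination of $\one$ and at most one unit vector. So $W_A$ is spanned by $\one_{A\cap M}$ and indicators of singletons.

By Lemma \ref{le:conv}, no tuple outside $\cR$ is achievable. Together with Section \ref{sec:ach}, this proves Theorem \ref{th:main}.\hfill$\square$

\medskip
Corollary \ref{co:pairs} follows because, by Lemma \ref{le:uncross}, $W_M$ may be taken to be the space of a partition $\cP$. For a pair $A$, the space $W_A$ is either $\langle\one\rangle$ or $\F^A$, and $\cG$ lists the pairs of the second kind.

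For Corollary \ref{co:hier}, note that every subspace of $\F_2^2$ or $\F_2^3$ containing $\one$ is a partition space. So all $W_A$ in Lemma \ref{le:uncross} are partition spaces. Monotonicity is the stated condition on blocks, and it reduces the dimension in \eqref{eq:hyper} to $\nu_e$.

\section{Nonlinear Schemes outside the Two Cases}\label{sec:cross}

\subsection{Proof of Theorem \ref{th:cross}}

\underline{The Network}: Two terminals $u$ and $v$ share one bit. Take a complete binary tree of depth $h$. For each internal node, add six new terminals $a_1,a_2,b_1,b_2,x,y$ and the cycle
\[
u-a_1-x-b_2-v-a_2-y-b_1-u .
\]
Each cycle edge carries $w$ bits, where $w$ is a sufficiently large constant depending on $h$. There are $2+6(k-1)$ terminals in all.

Each leaf $j$ defines a group $A_j$, which contains $u$ and $v$. At each ancestor of $j$, it also contains $x,y,a_1,a_2$ if $j$ lies in the left subtree, and $x,y,b_1,b_2$ if $j$ lies in the right subtree.

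The graph induced on $A_j$ is a tree, and deleting the edge $uv$ leaves two components. Let $W_{A_j}$ be spanned by their indicators, and let $W_M=\langle\one\rangle$. Only the edge $uv$ contributes to \eqref{eq:hyper}, so $\Delta(W)=1$. By Theorem \ref{th:linear}, linear schemes satisfy $\sum_jR_{A_j}\le1$.

\underline{Splitting a Key}: Let $\gamma=\log_23-\frac23<0.919$, the binary entropy of $1/3$, and fix a small $\xi>0$. At an internal node, $u$ and $v$ start with a common string $\kappa$ of $\ell$ bits. They use the cycle of that node to produce two common strings $\kappa_L$ and $\kappa_R$, which serve as inputs to the two children. At the root, $\kappa$ consists of the $n$ bits on the edge $uv$. Put $N=\lfloor\ell/(\gamma+\xi)\rfloor$.

\emph{Step 1.} Each of $a_1,a_2,b_1,b_2$ announces the sum of two strings, one taken from each of its edges. It then shares a uniform string with both neighbors. Call these strings $\alpha_1,\alpha_2,\beta_1,\beta_2$ respectively, and read them as sequences of digits in $\{0,1,2,3\}$. The terminals $u,x,v,y$ hold
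\[
(\alpha_1,\beta_1),\quad(\alpha_1,\beta_2),\quad(\alpha_2,\beta_2),\quad(\alpha_2,\beta_1).
\]
Each of them announces the positions at which its pair $(\alpha,\beta)$ satisfies $\alpha,\beta\in\{0,1,2\}$ and $\beta-\alpha\in\{0,1\}\pmod 3$. This is a post-selection of the kind used in advantage distillation \cite{Maurer93}. The first $N$ positions accepted by all four are kept. Strings of length $O(n)$ provide that many with probability $1-o(1)$.

Given the announcements, the kept quadruples are independent and uniform on the accepted values. If $\beta_1\ne\beta_2$, acceptance forces $\alpha_1=\alpha_2$. There are thus 18 accepted values, six of each of the types
\[
\text{(0) }\alpha_1=\alpha_2,\ \beta_1=\beta_2;\qquad
\text{(1) }\alpha_1=\alpha_2,\ \beta_1\ne\beta_2;\qquad
\text{(2) }\alpha_1\ne\alpha_2,\ \beta_1=\beta_2 .
\]

\emph{Step 2.} At each kept position, $u$ knows the bit $c_1=\beta_1-\alpha_1$ and $v$ knows the bit $c_2=\beta_2-\alpha_2$, both taken modulo 3. They are equal exactly in type 0, so $H(c_1|c_2)\le\gamma$. Terminal $u$ forms an $\ell$-bit Slepian--Wolf description \cite{SW73} of $c_1^N$ and announces its sum with $\kappa$. Terminal $v$ recovers $c_1^N$ with probability $1-o(1)$ and announces the set $J$ of positions of type 0.

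\emph{Step 3.} Let $D_L$ consist of $\alpha_1$ on $J$, together with $c_1$ at the positions outside $J$ in the first half of the block. Let $D_R$ consist of $\beta_1$ on $J$, together with $c_1$ at the positions outside $J$ in the second half. Both are known to $u$ and $v$. They are hashed to strings $\kappa_L$ and $\kappa_R$ of $\lfloor N(\frac12-\xi)\rfloor$ bits each, by independent two-universal hash functions. The $O(n)$ seed bits are spare bits of a cycle edge and are announced.

Put $O_L=(\beta_1^N,\beta_2^N,J,D_R)$. Given $O_L$, the digit $\alpha_1$ is uniform on two values at each position of type 0. The bit $c_1$ is uniform at each position of type 2 in the first half, and it is determined at positions of type 1. These choices are independent across positions. So $D_L$ is conditionally uniform on $2^{N'}$ values, where $N'/N\to\frac13+\frac16=\frac12$ in probability.

By the leftover hash lemma \cite{HILL99}, $\kappa_L$ is within $o(1)$ in total variation of a uniform string independent of $O_L$ and the seeds. The same holds for $\kappa_R$ with $O_R=(\alpha_1^N,\alpha_2^N,J,D_L)$, with types 1 and 2 exchanged.

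\underline{Key Generation}: The key of $A_j$ is the string produced for leaf $j$. Terminals $u$ and $v$ forward it through their two components of $A_j$, using fresh edge bits as one-time pads. In total each cycle edge supplies $O(n)$ bits, so a large constant $w$ suffices.

\underline{Analysis of Secrecy}: Fix $j$. At each node on the path to $j$, give the adversary all transmissions of Steps 1--3, the observations of the two terminals of that node outside $A_j$, and the output string for the child off the path. We claim that each string $\kappa$ on the path is within $o(1)$ of being uniform and independent of everything given to the adversary at earlier nodes.

This is clear at the root. Suppose it holds at a node where the path turns left; the other direction is symmetric. The cycle bits of this node are independent of $\kappa$ and of the earlier view. At a cost of $o(1)$, we may replace $\kappa$ by a perfect key and assume that $v$ decodes correctly. The announcement of $u$ in Step 2 is then independent of the earlier view and the cycle bits jointly. Everything else given to the adversary at this node, including $\kappa_R$, is a function of $O_L$, the seeds, and variables independent of the kept quadruples. The claim follows for $\kappa_L$.

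All variables at nodes off the path can be computed from the adversary's view and independent cycle bits. The pads used to forward the key of $A_j$ lie on edges inside $A_j$, so they are unknown outside $A_j$. Hence that key is within $o(1)$ of being uniform and independent of $(\bF,X^n_{A_j^c})$. Its length is $O(n)$, so Definition \ref{def:key} is satisfied for large $n$.

As $\xi\to0$, each level multiplies the string length by $1/(2\gamma)$. Every group therefore achieves rate $(2\gamma)^{-h}$, and the sum rate is $\gamma^{-h}\ge k^{0.12}$.\hfill$\square$

\subsection{A Ternary Source with Two Nested Groups}\label{ssec:ternary}

Let $P,Q,G$ be independent and uniform on $\F_3$, and put
\[
X_1=(P,G),\quad X_2=(P+Q,G),\quad X_3=(P-Q,G),\quad X_4=G,\quad X_5=G+Q .
\]
Let $\cA=\{M,A\}$ with $A=\{1,2,3\}$. Take for $W_M$ the space of the partition $\{A,\{4\},\{5\}\}$, and let $W_A=\langle\one,(0,1,-1)\rangle$. Then $W_A*C_A\subseteq C|_A$, so $\Delta(W)=3+1+1-3=2$. Hence $2R_M+R_A\le2$ on $\cR$.

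Now let terminals 1, 2 and 3 announce, at each position, whether their first component equals 2. With probability $2/9$ none does. In that event $Q=0$, and $P$ is a uniform bit known to all three and independent of the discussion and of $(X_4,X_5)$. Otherwise, terminals 1 and 2 announce their first components. In both events $Q$ becomes public, so all five terminals learn $G$, which is independent of the discussion. The pair $(R_M,R_A)=(1,\frac29\log_32)$ is therefore achievable, and it lies outside $\cR$.

\section{Conclusion}\label{sec:concl}

We have determined the capacity region, for any number of terminals, for one SK and all pairwise PKs from a finite linear source, and for any key hierarchy from a hypergraphical source of uniform bits. In both settings, one linear transmission per terminal is optimal. For arbitrary groups and finite linear sources, the same polytope is the exact linear region, but nonlinear discussion can exceed it by a polynomial factor. This paper does not determine the capacity region for general overlapping groups, nor for hierarchies over general linear or nonlinear sources.

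\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Lemma \ref{le:uncross}}\label{app}

Extend scalars to a finite field $\K\supseteq\F$ with more than $m$ elements, and consider tests over $\K$. Tests over $\F$ keep their dimensions and their value of $\Delta$, and \eqref{eq:hyper} remains valid. Put
\[
g(W)=\Delta(W)-\sum_A(\dim W_A-1)R_A .
\]
By assumption, $g$ takes a negative value.

\underline{The Least Minimizer}: Replacing each $W_B$ by $\sum_{A\supseteq B}W_A|_B$ makes a test monotone. It leaves $\Delta$ unchanged, because $W_A|_B*C_B\subseteq W_A*C_A$. Hence it does not increase $g$.

Monotone tests are closed under componentwise sum and intersection. The space $E(W)=\sum_AW_A*C_A$ satisfies $E(W+W')=E(W)+E(W')$ and $E(W\cap W')\subseteq E(W)\cap E(W')$. It follows that
\[
g(W+W')+g(W\cap W')\le g(W)+g(W').
\]
The monotone minimizers of $g$ are therefore closed under intersection. Let $W$ be the least one. Then $g(W)<0$, and:

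\begin{quote}
$(\star)$ If $W'$ is a monotone test with $\Delta(W')=\Delta(W)$ and $\dim W'_B=\dim W_B$ for all $B$, then $W'=W$.
\end{quote}

Indeed, such a $W'$ is a minimizer, so it contains $W$. In particular, $W$ is fixed by the Frobenius map $z\mapsto z^q$. The reduced echelon basis of each $W_B$ then has entries in $\F$, so $W$ is the extension of a test over $\F$.

\underline{Closure under Products}: Let $\cH$ consist of $M$ and the large groups. We claim that, for the coordinatewise product,
\begin{equation}\label{eq:module}
\lambda|_B\cdot W_B\subseteq W_B\qquad
\text{for all }A\in\cH,\ \lambda\in W_A\text{ and groups }B\subseteq A .
\end{equation}
We treat the sets $A\in\cH$ in order of nonincreasing size. Since $|\K|>m$, we may add a multiple of $\one$ to $\lambda$ and assume that it has no zero coordinate. Define
\[
W'_B=\begin{cases}(\lambda|_B)^{-1}\cdot W_B,&B\subseteq A,\\ W_B,&\text{otherwise.}\end{cases}
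\]
For $B\subseteq A$, monotonicity gives $\lambda|_B\in W_B$, so $\one\in W'_B$. Thus $W'$ is a test with the same dimensions as $W$. By $(\star)$, it suffices to show that $W'$ is monotone and that $\Delta(W')=\Delta(W)$.

If $A=M$, both statements are immediate, since multiplication by $\lambda^{-1}$ is invertible and commutes with all projections. This settles Case 1.

Now let $A\ne M$, so that we are in Case 2. We use the fact that for $|e|\le2$, a subspace of $\K^e$ containing $\one$ is determined by its dimension.

For monotonicity, only inclusions $B\subseteq B'$ with $B\subseteq A$ and $B'\not\subseteq A$ need checking. If $B'$ is small, then $|B|=2$, and so $W'_B=W_B$. If $B'$ is large, laminarity gives $B'\supsetneq A$. Then \eqref{eq:module}, already proved for $B'$, gives $W_{B'}|_A\cdot\lambda\subseteq W_A$. Projecting on $B$ yields $W_{B'}|_B\subseteq(\lambda|_B)^{-1}\cdot W_B=W'_B$.

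For $\Delta$, consider the space $\sum_{B\supseteq e}W_B|_e$ in \eqref{eq:hyper}. If $e\not\subseteq A$ or $|e|\le2$, no summand changes. If $e\subseteq A$ and $|e|\ge3$, every group containing $e$ is nested with $A$, because a small one equals $e$. Both tests are monotone, so in both the sum may be restricted to groups $B\subseteq A$. The whole space is then multiplied by $(\lambda|_e)^{-1}$ and keeps its dimension. This proves \eqref{eq:module}.

\underline{Partition Spaces}: Taking $B=A$ in \eqref{eq:module} shows that, for $A\in\cH$, the space $W_A$ is closed under products. Declare $i,j\in A$ equivalent if $\lambda_i=\lambda_j$ for all $\lambda\in W_A$. For inequivalent $i$ and $j$, some vector of $W_A$ equals $1$ at $i$ and $0$ at $j$, since $\one\in W_A$. The product of these vectors over all $j$ inequivalent to $i$ is the indicator of the class of $i$. Hence $W_A$ is the partition space of these classes.\hfill$\square$

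\begin{small}
\begin{thebibliography}{99}

\bibitem{AC93} R. Ahlswede and I. Csisz\'ar. Common randomness in information theory and cryptography, Part I: Secret sharing. \emph{IEEE Trans. Inf. Theory}, 39(4), 1993.

\bibitem{Maurer93} U. M. Maurer. Secret key agreement by public discussion from common information. \emph{IEEE Trans. Inf. Theory}, 39(3), 1993.

\bibitem{CN04} I. Csisz\'ar and P. Narayan. Secrecy capacities for multiple terminals. \emph{IEEE Trans. Inf. Theory}, 50(12), 2004.

\bibitem{CZ10} C. Chan and L. Zheng. Mutual dependence for secret key agreement. In \emph{Proc. CISS}, 2010.

\bibitem{NYBNR10} S. Nitinawarat, C. Ye, A. Barg, P. Narayan and A. Reznik. Secret key generation for a pairwise independent network model. \emph{IEEE Trans. Inf. Theory}, 56(12), 2010.

\bibitem{Chan11} C. Chan. Linear perfect secret key agreement. In \emph{Proc. IEEE ITW}, 2011.

\bibitem{CW14} T. A. Courtade and R. D. Wesel. Coded cooperative data exchange in multihop networks. arXiv:1203.3445.

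\bibitem{YN05} C. Ye and P. Narayan. The secret key--private key capacity region for three terminals. In \emph{Proc. IEEE ISIT}, 2005. arXiv:cs/0511047.

\bibitem{ZLLW14} H. Zhang, L. Lai, Y. Liang and H. Wang. The capacity region of the source-type model for secret key and private key generation. \emph{IEEE Trans. Inf. Theory}, 60(10), 2014. arXiv:1404.6471.

\bibitem{ZLLS17} H. Zhang, Y. Liang, L. Lai and S. Shamai. Multi-key generation over a cellular model with a helper. \emph{IEEE Trans. Inf. Theory}, 2017.

\bibitem{LH12} L. Lai and S.-W. Ho. Simultaneously generating multiple keys and multi-commodity flow in networks. In \emph{Proc. IEEE ITW}, 2012.

\bibitem{CY17} R. A. Chou and A. Yener. Secret-key generation in many-to-one networks: An integrated game-theoretic and information-theoretic approach. arXiv:1710.04643.

\bibitem{VCKZ21} P. K. Vippathalla, C. Chan, N. Kashyap and Q. Zhou. Wiretap secret key agreement via secure omniscience. arXiv:2112.00394.

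\bibitem{Sun20} H. Sun. Secure groupcast: Extra-entropic structure and linear feasibility. arXiv:2006.05944.

\bibitem{FR04} M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.}, 52, 2004.

\bibitem{IQS18} G. Ivanyos, Y. Qiao and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Comput. Complexity}, 27, 2018. arXiv:1512.03531.

\bibitem{CMS02} N. J. Cerf, S. Massar and S. Schneider. Multipartite classical and quantum secrecy monotones. \emph{Phys. Rev. A}, 66, 2002.

\bibitem{GA10} A. A. Gohari and V. Anantharam. Information-theoretic key agreement of multiple terminals, Part I. \emph{IEEE Trans. Inf. Theory}, 56(8), 2010.

\bibitem{Ham84} Y. O. Hamidoune. On the connectivity of Cayley digraphs. \emph{European J. Combin.}, 5, 1984.

\bibitem{MZ15} D. Mirandola and G. Z\'emor. Critical pairs for the product Singleton bound. \emph{IEEE Trans. Inf. Theory}, 61(9), 2015.

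\bibitem{KM79} J. K\"orner and K. Marton. How to encode the modulo-two sum of binary sources. \emph{IEEE Trans. Inf. Theory}, 25(2), 1979.

\bibitem{SW73} D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inf. Theory}, 19(4), 1973.

\bibitem{HILL99} J. H{\aa}stad, R. Impagliazzo, L. A. Levin and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 28(4), 1999.

\end{thebibliography}
\end{small}

\end{document}
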